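\documentclass{article}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\grid}{\mathcal{G}}
\newcommand{\up}{\mathbf{e}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cell}{\operatorname{cell}}

\begin{document}

\title{Dual-Tree Fast Convolution for Log-Concave Kernels\\ on Grids of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a grid, a kernel density estimate is a convolution. The fast Fourier
transform evaluates it quickly, but at ordinary precision it loses the
small values on which likelihood cross-validation depends. In this paper
we obtain a relative error bound for every log-concave kernel in every
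fixed dimension. First, we give a deterministic dual-tree algorithm for
the $(\min,+)$ convolution of a convex array with an arbitrary array. On
a grid of $N$ points, with finite entries in $\{0,\dots,W\}$, it returns
the exact answer in time $N\cdot2^{O(\log^{2/3}(NW))}$. This is
$N^{1+o(1)}$ for polynomially bounded $W$. No smoothness, symmetry or
separability is needed. Second, we deduce a randomized algorithm that,
with high probability, computes all $N$ kernel sums with relative error
$\epsilon$ for arbitrary nonnegative weights. It takes time
$N^{1+o(1)}/\epsilon^2$ when $1/\epsilon$ and the absolute logarithms of
the nonzero inputs are polynomially bounded. The main tool is a covering
lemma for pairs of points whose difference nearly touches the epigraph of
a convex function.
\end{abstract}

\section{Introduction}
A kernel density estimate averages copies of a kernel $K$ placed at the
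data points. Large datasets are commonly binned first, and images and
volumes come binned already. Let
$\grid=\prod_{i=1}^D\{0,\dots,n_i-1\}$ be a grid of $N\ge2$ points, and
let $w(r)\ge0$ be the weight at the reference point $r\in\grid$. Up to
normalization, the estimate at the query point $q\in\grid$ is
\begin{equation}
G(q)=\sum_{r\in\grid}w(r)\,K(q-r).
\label{eq:sum}
\end{equation}
Direct evaluation at all query points takes $\Theta(N^2)$ operations, and
bandwidth selection repeats it for many kernels. Likelihood
cross-validation also takes the logarithm of each leave-one-out sum, so
very small sums must be as accurate, in proportion, as large ones. For
such statistical uses, Lee, Gray and Moore~\cite{lgm} asked for a method
that bounds the relative error of every sum and stays fast over the whole
range of bandwidths. Their dual-tree fast Gauss transform has the first
property for the Gaussian kernel. The second was supported by experiments.

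\subsection{Efficient Computation of Log-Concave Kernel Sums}
A kernel is {\it log-concave} if $K=\exp(-\phi)$ for a convex function
$\phi:\R^D\to\R\cup\{\infty\}$. The spherical, Epanechnikov, Gaussian and
exponential kernels are all log-concave. They remain so under any
bandwidth matrix, and with any norm in place of the Euclidean one.

\begin{defn}{\bf (Relative error) }
The values $\widetilde G(q)$ have relative error $\epsilon$ if
$|\widetilde G(q)-G(q)|\le\epsilon G(q)$ for every $q\in\grid$.
\end{defn}

The largest term of Equation~\eqref{eq:sum} lies between $G(q)/N$ and
$G(q)$. After taking logarithms, any algorithm with a relative error bound
therefore approximates the {\it $(\min,+)$ convolution}
\begin{equation}
g(q)=\min_{r\in\grid}\ \bigl(f(q-r)+b(r)\bigr)
\label{eq:min}
\end{equation}
of a convex array $f=-\ln K$ with an arbitrary array $b=-\ln w$. This
operation is also known as the generalized distance transform, as
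grayscale erosion, as the discrete Hopf--Lax formula, and as the
$c$-transform of optimal transport. Since rounding disturbs convexity, we
use the following notion.

\begin{defn}{\bf (Nearly convex arrays) }
An array $f:\grid-\grid\to\Z\cup\{\infty\}$ is $\Delta$-convex if some
convex $\phi:\R^D\to\R\cup\{\infty\}$ satisfies $\phi\le f\le\phi+\Delta$
on $\grid-\grid$. It is convex if it is $0$-convex.
\end{defn}

\subsection{Previous Approaches}
Four lines of work bear on Equations~\eqref{eq:sum} and~\eqref{eq:min}.

\medskip\noindent{\bf Fourier methods. }
The fast Fourier transform (FFT) is the standard tool for binned
estimates~\cite{wand}. Its rounding error scales with the largest output.
If the logarithms of the inputs have size $W$, raising the precision until
every output is accurate multiplies the cost by about $W$. Exponential
tilting recovers many small outputs in one dimension~\cite{keich}. There
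are also fast algorithms whose error is small relative to the Newton
polygon of the result~\cite{hoeven,bui}, which can lie far above an
individual entry. For two unrestricted arrays, entrywise relative error is
at least as hard as general $(\min,+)$ convolution (see~\cite{bui}).

\medskip\noindent{\bf Series expansions and trees. }
The fast Gauss transform~\cite{gs} bounds the absolute error, and
dual-tree methods~\cite{gm,lgm} bound the relative error. For the closely
related softmax sums over $n$ scattered points in $\R^k$, Gupta et
al.~\cite{gupta} obtained time $\widetilde O(n^{2-1/k})$ at every
temperature. Huang and Chen~\cite{huang} improved this to
$\widetilde O(n^{2-2/(\lfloor k/2\rfloor+1)})$ for $k\ge2$. These two
algorithms need no grid and depend only polylogarithmically on
$1/\epsilon$. They are tied to one kernel, and their exponents tend to two
as the dimension grows.

\medskip\noindent{\bf Matrix searching. }
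For $D=1$ and convex $f$, Equation~\eqref{eq:min} asks for the row minima
of a Monge matrix, which take linear time~\cite{smawk}. If $f$ is a sum of
convex functions of single coordinates, one can treat the axes in
turn~\cite{fh}. For a general convex $f$ on a cubic grid, applying the
one-dimensional algorithm to every pair of grid lines parallel to one axis
gives $O(N^{2-1/D})$. We know of no earlier almost linear bound for
general convex $f$ in any dimension $D\ge2$.

\medskip\noindent{\bf Sumset methods. }
Chan and Lewenstein~\cite{cl} group points into cells, cover the relevant
pairs of cells by structured pieces, and apply the FFT to each piece. This
gives subquadratic $(\min,+)$ convolution for monotone sequences with
entries $O(N)$, later improved to $\widetilde O(N^{3/2})$~\cite{cdxz}. The
work closest to ours is by Bringmann and Cassis~\cite{bc}. They cover the
nearly optimal pairs by boxes and obtain time
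$\widetilde O((\Delta+1)N)$ when $D=1$ and {\it both} sequences are
$\Delta$-convex.

\subsection{Our Contribution}
We show that convexity of one array is enough in every fixed dimension.

\begin{thm}
\label{thm:min}
{\bf Convex $(\min,+)$ convolution:} Fix $D$. Let $f$ on $\grid-\grid$ and
$b$ on $\grid$ take values in $\{0,\dots,W\}\cup\{\infty\}$, where
$W\ge2$. Suppose $f$ is $\Delta$-convex for a given integer
$0\le\Delta\le W$. A deterministic algorithm computes
Equation~\eqref{eq:min} exactly for all $q\in\grid$ in time
\[
(\Delta+1)\,N\cdot2^{O(\log^{2/3}(NW))}.
\]
\end{thm}

\begin{thm}
\label{thm:sum}
{\bf Log-concave kernel sums:} Fix $D$. Let $K$ be log-concave, let
$w\ge0$, and let $\epsilon,\delta\in(0,1)$. Suppose the nonzero values of
$K$ on $\grid-\grid$ and of $w$ lie in $[\exp(-W),\exp(W)]$, where
$W\ge2$. A randomized algorithm computes all sums in
Equation~\eqref{eq:sum} with relative error $\epsilon$, with probability
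at least $1-\delta$, in time
\[
N\,\epsilon^{-2}\log(2/\delta)\cdot2^{O(\log^{2/3}(NW/\epsilon))}.
\]
\end{thm}

Thus, for fixed $\epsilon$ and $\delta$, the time is $N^{1+o(1)}$ even when
the inputs span a factor of $\exp(N^{O(1)})$. The bandwidth enters only
through $W$. The error is measured against the sums on the grid; any error
made in binning the data is a separate matter.

The proof starts from an exchange argument. Suppose $r$ is optimal for
$q$, $r'$ is optimal for $q'$, and $q+r=q'+r'$. Then $q-r'$ and $q'-r$
both equal the midpoint of $q-r$ and $q'-r'$. If $f$ is strictly convex
and the pairs differ, exchanging partners lowers the total cost, which is
impossible. So an optimal pair is determined by its sum, much as in
Minty's parametrization of monotone sets~\cite{minty}, and there are only
$O(N)$ such pairs. An algorithm needs a version of this statement for
approximate optima, at every resolution, and for functions with flat
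pieces, corners and infinite values. Lemma~\ref{lem:cover} provides it.

That lemma uses the regions of Macbeath~\cite{macbeath}, and packs them in
the style of the cap covering of Ewald, Larman and Rogers~\cite{elr}. The
new step is to take the region at the {\it difference} of a pair and place
it at the {\it sum} of the pair. We also borrow the branching on narrow
lattice directions from Lenstra~\cite{lenstra}, and the estimation of sums
by exponential minima from Cohen~\cite{cohen}.

\subsection{Structure of This Paper}
Section~\ref{sec:technique} turns Equation~\eqref{eq:min} into a sumset
problem and describes the tree. Section~\ref{sec:main} proves the covering
lemma, gives the algorithm, and proves Theorem~\ref{thm:min}.
Section~\ref{sec:results} proves Theorem~\ref{thm:sum} and gives further
consequences. The Appendix covers the arithmetic.

\subsection{Notations}
We put $d=D+1$ and $B=[-1,1]^d$. Implied constants depend only on $D$, and
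$\log$ has base two. The last coordinate of a point of $\R^d$ is its
{\it height}, and $\up=(0,\dots,0,1)$ is the {\it vertical} direction. The
{\it shadow} $\overline E\subseteq\R^D$ of $E\subseteq\R^d$ is obtained by
deleting heights, and $a(E)$ is the $D$-dimensional volume of
$\overline E$. Sums and differences of sets are taken elementwise. A
{\it body} is a compact convex set of positive volume that is symmetric
about the origin. A set $\Omega$ is {\it upward closed} if
$\Omega+h\up\subseteq\Omega$ for all $h\ge0$.

\section{Computational Technique}
\label{sec:technique}

\subsection{From Minima to Sumsets}
We find the answer one bit at a time. Each step tests which lifted query
points are the sum of a lifted reference point and a point on the graph of
$f$.

\begin{defn}{\bf (Separated triples) }
\label{def:sep}
Let $X,Y,Z\subset\Z^{D+1}$ be finite sets, each with at most one point on
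every vertical line, and let $t$ be a positive integer. The triple is
$t$-separated if some upward closed convex set $\Omega$ satisfies
\[
(X-Y)\cap\Omega=\emptyset\qquad\text{and}\qquad Z+t\up\subseteq\Omega.
\]
It has size $(N,W)$ if $t\le W$ and each of $X-X$, $Y-Y$, $Z-Z$ lies in a
given box $\prod_{i=1}^D[-m_i,m_i]\times[-W,W]$, where the $m_i$ are
positive integers with product at most $N$.
\end{defn}

The set $\Omega$ appears only in the analysis. The algorithm never sees it.

\begin{lem}
\label{lem:scale}
{\bf Reduction by scaling:} The problem in Theorem~\ref{thm:min} reduces
to one Boolean convolution of size $O(N)$ and $O(\log W)$ computations of
$X\cap(Y+Z)$ for $(\Delta+3)$-separated triples of size $(2^DN,2W+3)$.
\end{lem}
\begin{proof}
Put $f_j=\lfloor f/2^j\rfloor$ and $b_j=\lfloor b/2^j\rfloor$, and let
$g_j$ be their $(\min,+)$ convolution. The convex function
$\phi_j=\phi/2^j-1$ satisfies $\phi_j\le f_j\le\phi_j+\Delta+1$. When
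$2^j>W$, all entries are $0$ or $\infty$, so a Boolean convolution gives
$g_j$. This also identifies the points where $g$ is infinite.

Suppose $g_{j+1}$ is known. We have $2g_{j+1}\le g_j\le2g_{j+1}+2$. For
$c\in\{0,1\}$, form the following sets, omitting infinite values:
\[
X_c=\{(q,\,2g_{j+1}(q)+c)\},\qquad Y=\{(r,\,b_j(r))\},\qquad
Z=\{(z,\,f_j(z))\}.
\]
Then $g_j(q)-2g_{j+1}(q)$ is the least $c$ for which the point of $X_c$
above $q$ lies in $Y+Z$, and is $2$ if there is no such $c$.

Let $\Omega=\{(z,h):h\ge\phi_j(z)+\Delta+3\}$. It contains
$Z+(\Delta+3)\up$. A point $(q-r,h)$ of $X_c-Y$ satisfies
\[
h\le g_j(q)+1-b_j(r)\le f_j(q-r)+1\le\phi_j(q-r)+\Delta+2 .
\]
Since $h$ is finite, the point is outside $\Omega$ whether or not
$\phi_j(q-r)$ is finite. All heights lie in $[0,2W+1]$, and we may take
$m_i=2n_i$.
\end{proof}

\subsection{Spatial Trees with Slanted Boxes}
As in the dual-tree approach~\cite{gm,lgm}, we recurse on a set of query
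points together with a set of reference points, and discard pairs of
regions that cannot interact. Our regions have arbitrary orientation and
aspect ratio, are chosen during the recursion, and may overlap.

A {\it frame} is a parallelotope $P=AB$, where $A$ is a nonsingular
rational $d\times d$ matrix. A {\it node} $(X,Y,Z,P)$ consists of subsets
of the three input sets and a frame such that
\begin{equation}
X-X\subseteq P,\qquad Y-Y\subseteq P,\qquad Z-Z\subseteq P.
\label{eq:node}
\end{equation}
Every node is $t$-separated by the same set $\Omega$ as the input. The
root has the box of Definition~\ref{def:sep} as its frame.

Two quantities govern the recursion. The shadow volume $a(P)$ measures the
cost of a node, and $\vol(P)$ measures how far it is from a base case. We
will split a node so that every child has much smaller volume while the
total shadow volume grows only slightly.

\section{Dual-Tree Fast Convolution}
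\label{sec:main}

\subsection{Mathematical Preliminaries}
We need two standard facts, and include their short proofs.

\begin{lem}
\label{lem:chord}
{\bf Volume and containment:} Let $E\subset\R^k$ be a body. For a given
direction, let $\ell$ be the length of the chord of $E$ through the
origin, and let $\sigma$ be the volume of the orthogonal projection of $E$
along that direction. Then $\ell\sigma/k\le\vol(E)\le\ell\sigma$.
Consequently, if $E\subseteq E'$ are bodies and
$\vol(E')\le\kappa\vol(E)$, then $E'\subseteq k\kappa E$.
\end{lem}
\begin{proof}
The length of a chord in the given direction is an even concave function
on the projection, so its maximum is $\ell$. The region under its graph
has volume $\vol(E)$. That region contains a cone, and lies in a cylinder,
of base $\sigma$ and height $\ell$. For the second claim,
$\ell'\sigma'/k\le\kappa\ell\sigma$ and $\sigma'\ge\sigma$ give
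$\ell'\le k\kappa\ell$ in every direction.
\end{proof}

\begin{lem}
\label{lem:lattice}
{\bf Lattice coordinates for a frame:} There is a constant $c_D\ge1$ with
the following property. Given a frame $P=AB$, one can compute in
polynomial time an integer $D\times D$ matrix $U$ with $|\det U|=1$ and
{\rm widths} $\nu_1,\dots,\nu_D>0$ such that
\[
U\overline P\subseteq\prod_{i=1}^D[-\nu_i,\nu_i]\subseteq c_D\,U\overline P .
\]
\end{lem}
\begin{proof}
Let $F$ consist of the first $D$ rows of $A$, so that $\overline P=FB$.
The algorithm of Lenstra, Lenstra and Lov\'asz~\cite{lll}, applied to the
lattice $F^T\Z^D$, finds a basis $u_1,\dots,u_D$ of $\Z^D$ with
\[
\prod_i\|F^Tu_i\|_2\le2^{D(D-1)/4}\sqrt{\det(FF^T)}.
\]
Take the $u_i$ as the rows of $U$ and put $\nu_i=\|F^Tu_i\|_1$. This gives
the first inclusion. The set $\overline P$ contains the image under $F$ of
the Euclidean unit ball, whose volume is a constant times
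$\sqrt{\det(FF^T)}$. Hence $\prod_i\nu_i=O(a(P))$, and
Lemma~\ref{lem:chord} gives the second inclusion.
\end{proof}

\subsection{Covering the Close Pairs}
Fix a node $(X,Y,Z,P)$ with nonempty sets and an integer {\it resolution}
$\rho\ge2$. Put $C=P/\rho$. A pair $(x,y)\in X\times Y$ is {\it close} if
$x-y\in\Omega+3C$.

Let $\Omega'$ be the closure of $\Omega+4C$. It is convex and upward
closed. A pair $\pi=(x,y)\in X\times Y$ is {\it admissible} if
$x-y\in\Omega'$. Its {\it region} is
\[
M(\pi)=\{u\in P:\ x-y+u\in\Omega'\ \text{ and }\ x-y-u\in\Omega'\}.
\]
This set is compact, convex and symmetric about the origin. The {\it core}
of $\pi$ is the shadow of $x+y+\frac12M(\pi)$. Every close pair is
admissible, and its region contains $C$.

\begin{lem}
\label{lem:thin}
{\bf Regions are thin:} Every admissible pair satisfies
$\vol(M(\pi))\le(4d/\rho)\vol(P)$.
\end{lem}
\begin{proof}
Use linear coordinates in which $C=B$ and $P=\rho B$. The point $x-y$ is
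outside the convex set $\Omega$. So there is a vector $\xi\ne0$ with
$\langle\xi,v\rangle\ge\langle\xi,x-y\rangle$ for all $v\in\Omega$. On
$\Omega'$ the same inequality holds with a loss of $4\|\xi\|_1$. Applying
it to $x-y\pm u$ gives
$|\langle\xi,u\rangle|\le4\|\xi\|_1\le4d\|\xi\|_\infty$ for all
$u\in M(\pi)$. Along the axis of the largest coordinate of $\xi$, every
chord of $M(\pi)$ thus has length at most $8d$. Its volume is at most
$8d(2\rho)^{d-1}$.
\end{proof}

For admissible pairs $\pi=(x,y)$ and $\pi'=(x',y')$ and a number
$\mu\ge1$, write $\pi\preceq_\mu\pi'$ if
\[
x+M(\pi)\subseteq x'+\mu M(\pi')\qquad\text{and}\qquad
y+M(\pi)\subseteq y'+\mu M(\pi').
\]
By symmetry and convexity this implies $M(\pi)\subseteq\mu M(\pi')$.
Writing $\mu M(\pi')=M(\pi')+(\mu-1)M(\pi')$, we then see that
\begin{equation}
\pi\preceq_\mu\pi'\ \text{ and }\ \pi'\preceq_{\mu'}\pi''
\qquad\text{imply}\qquad\pi\preceq_{\mu\mu'}\pi''.
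\label{eq:trans}
\end{equation}
The next lemma is the robust form of the exchange argument.

\begin{lem}
\label{lem:exchange}
{\bf Exchanging partners:} If the cores of two admissible pairs
$\pi=(x,y)$ and $\pi'=(x',y')$ intersect, then one of $(x,y')$ and
$(x',y)$ is an admissible pair $\pi''$ with $\pi\preceq_{10}\pi''$ and
$\pi'\preceq_{10}\pi''$.
\end{lem}
\begin{proof}
Put $z=x-y$, $s=x+y$ and $M=M(\pi)$, and define $z',s',M'$ likewise. Since
the cores intersect,
\[
s-s'=\tfrac12(u+u')+h\up\qquad\text{for some }u\in M,\ u'\in M',\ h\in\R.
\]
Interchanging the two pairs changes the sign of $h$, so we may assume
$h\ge0$. Take $\pi''=(x,y')$. Its difference is
$z''=\frac12(z+z')+\frac12(s-s')$, that is,
\begin{equation}
z''=\frac{z+(z+u)+z'+(z'+u')}{4}+\frac h2\,\up .
\label{eq:four}
\end{equation}
This is an average of four points of $\Omega'$, moved upward. So $\pi''$
is admissible. Write $M''=M(\pi'')$. Each of the following changes to
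Equation~\eqref{eq:four} keeps the result in $\Omega'$.
\begin{enumerate}
\item Replace the first term $z$ by $z\pm v$, where $v\in M$. This gives
$z''\pm v/4$, so $M\subseteq4M''$. In the same way $M'\subseteq4M''$.
\item Replace the third term $z'$ by $z$, or the first term $z$ by $z'$.
This gives $z''\pm(z-z')/4$. By Equation~\eqref{eq:node}, $z-z'\in2P$.
Hence $z-z'\in4M''$.
\item Replace $h/2$ by $h/2\pm h/3$. This gives $z''\pm h\up/3$. We have
$h\up=s-s'-\frac12(u+u')\in3P$. Hence $h\up\in3M''$.
\end{enumerate}
Items 1 and 3 give $s-s'\in7M''$. The vectors $x-x'$ and $y-y'$ equal
$\frac12\bigl((s-s')\pm(z-z')\bigr)$, so by item 2 both lie in
$\frac{11}2M''$. Adding $M$ or $M'$, each contained in $4M''$, gives all
four required inclusions.
\end{proof}

So when two cores overlap, a single region accounts for both pairs. Either
this region is much larger, which cannot happen many times in a row, or
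the two pairs can share a box.

\begin{lem}
\label{lem:cover}
{\bf Covering lemma:} There are a number $\lambda=2^{O(\sqrt{\log\rho})}$,
finitely many pairs $(x_i,y_i)\in X\times Y$, and bodies $E_i$ with
$C\subseteq E_i\subseteq\lambda P$, such that:
\begin{enumerate}
\item for every close pair $(x,y)$ there is an $i$ with
$x+C\subseteq x_i+E_i$ and $y+C\subseteq y_i+E_i$;
\item $\vol(E_i)\le(4d\lambda^d/\rho)\vol(P)$ for every $i$;
\item $\sum_ia(E_i)\le(5\lambda)^Da(P)$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\kappa=2^{\sqrt{\log\rho}}$ and $k=d\sqrt{\log\rho}$, so that
$\kappa^k=\rho^d$. Call an admissible pair $\pi$ {\it stable} if
$\pi\preceq_{10}\pi''$ implies $\vol(M(\pi''))\le\kappa\vol(M(\pi))$.

Start from a close pair $\pi_0$. As long as the current pair is not
stable, move to a pair that witnesses this. Each move multiplies the
volume of the region by more than $\kappa$. The volume is at least
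$\vol(C)$ at the start and never exceeds $\vol(P)=\rho^d\vol(C)$. So after
at most $k$ moves we reach a stable pair $\pi$ whose region is a body. By
Equation~\eqref{eq:trans}, $\pi_0\preceq_{10^k}\pi$.

Among the stable pairs reached in this way, select a maximal family with
pairwise disjoint cores. Let $\pi=(x,y)$ be any of the pairs reached. Its
core meets that of some selected pair $\pi'=(x',y')$, possibly $\pi$
itself. Let $\pi''=(x'',y'')$ be given by Lemma~\ref{lem:exchange}, and
write $M,M',M''$ for the three regions. We have $M'\subseteq10M''$. Since
$\pi'$ is stable, $\vol(10M'')\le10^d\kappa\vol(M')$.
Lemma~\ref{lem:chord} now gives $10M''\subseteq d\,10^d\kappa M'$. As
$x'-x''\in10M''$,
\[
x+M\subseteq x''+10M''\subseteq x'+20M''\subseteq x'+2d\,10^d\kappa M'.
\]
The same holds for $y$ and $y'$. By Equation~\eqref{eq:trans}, every close
pair $\pi_0$ therefore satisfies $\pi_0\preceq_\lambda\pi'$ for some
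selected $\pi'$, where
\[
\lambda=2d\,10^{d+k}\kappa=2^{O(\sqrt{\log\rho})}.
\]

Let $\pi_i=(x_i,y_i)$ be the selected pairs and put
$E_i=\lambda M(\pi_i)$. Since $C\subseteq M(\pi_0)$, item 1 follows. Each
$\pi_i$ was reached from a close pair, so $C\subseteq E_i$. Item 2 is
Lemma~\ref{lem:thin}. For item 3, all the sums $x_i+y_i$ lie in one
translate of $2P$. The selected cores are therefore disjoint subsets of
one translate of $\frac52\overline P$, and
$\sum_i2^{-D}a(M(\pi_i))\le(5/2)^Da(P)$.
\end{proof}

\subsection{Choosing the Best Subdivision}
The proof of Lemma~\ref{lem:cover} uses the unknown set $\Omega$ and looks
at all of $X\times Y$. The algorithm needs only the existence of the
cover. It rounds the node to resolution $\rho$ and searches for a cheap
cover of the rounded instance, which has size $\rho^{O(1)}$.

\begin{lem}
\label{lem:split}
{\bf Splitting a node:} There is an integer $\rho_0$, depending only on
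$D$, with the following property. If $\rho\ge\rho_0$ and
$\rho t\up\in P$, then $\rho^{O(1)}(|X|+|Y|+|Z|)$ arithmetic operations
suffice to compute child nodes $(X',Y',Z',P')$ such that:
\begin{enumerate}
\item every solution of $x=y+z$ in $X\times Y\times Z$ lies in
$X'\times Y'\times Z'$ for some child;
\item every child has $P/\rho\subseteq P'$ and
$\vol(P')\le\rho^{-1/3}\vol(P)$;
\item the sum of $a(P')$ over the children is at most
$2^{O(\sqrt{\log\rho})}a(P)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $P=AB$ and $T=\rho A^{-1}$, so that $TC=B$. Define
$\cell(x)=\lfloor Tx\rfloor\in\Z^d$, rounding each coordinate down. Each
of $X$ and $Y$ occupies at most $(\rho+1)^d$ cells. Call
$(I,J)\in\cell(X)\times\cell(Y)$ {\it live} if $Tz\in I-J+B$ for some
$z\in Z$. For all $x$ and $y$ we have
\begin{equation}
T(x-y)\in\cell(x)-\cell(y)+B .
\label{eq:cells}
\end{equation}
Hence the cells of every solution form a live pair. Conversely, if the
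cells of $(x,y)$ form a live pair, then $x-y\in z+2C$ for some $z\in Z$.
Since $z+t\up\in\Omega$ and $t\up\in C$, the pair $(x,y)$ is close.

\medskip\noindent{\bf The candidates. }
A {\it candidate} is a triple $(I_0,J_0,S)$ with $I_0\in\cell(X)$,
$J_0\in\cell(Y)$, and $S$ an integer $d\times d$ matrix such that
\[
\max_{i,j}|S_{ij}|\le\rho^2,\qquad B\subseteq SB,\qquad
|\det S|\le\rho^{d-1/2}.
\]
There are $\rho^{O(1)}$ candidates. A candidate {\it covers} $(I,J)$ if
$I-I_0$ and $J-J_0$ both lie in $SB$. It defines the child
\begin{align*}
X'&=\{x\in X:\cell(x)\in I_0+SB\},&
Z'&=\{z\in Z:Tz\in I_0-J_0+3SB\},\\
Y'&=\{y\in Y:\cell(y)\in J_0+SB\},& P'&=6\,T^{-1}SB,
\end{align*}
and its {\it weight} is $a(P')$.

Because $B\subseteq SB$, the sets $T(X'-X')$ and $T(Y'-Y')$ lie in $3SB$.
Also $T(Z'-Z')\subseteq6SB$. So the child satisfies
Equation~\eqref{eq:node}. By Equation~\eqref{eq:cells}, it contains every
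solution whose pair of cells it covers. Finally, $C\subseteq P'$ and
$\vol(P')\le6^d\rho^{-1/2}\vol(P)$, which gives item 2 for large $\rho_0$.

\medskip\noindent{\bf A light cover exists. }
Take $(x_i,y_i)$ and $E_i$ from Lemma~\ref{lem:cover}. Choose $d$ integer
points of $2TE_i$ as the columns of a matrix $S_i$, with $|\det S_i|$ as
large as possible. This determinant is nonzero because $B\subseteq TE_i$.
By Cramer's rule and maximality, every integer point of $2TE_i$ lies in
$S_iB$. This includes the vertices of $B$, so
\[
B\subseteq S_iB\subseteq2d\,TE_i .
\]
The entries of $S_i$ are at most $2\lambda\rho$ in absolute value. By
item 2 of Lemma~\ref{lem:cover}, $|\det S_i|=O(\lambda^d\rho^{d-1})$.
Since $\lambda=\rho^{o(1)}$, the triple $(\cell(x_i),\cell(y_i),S_i)$ is a
candidate for large $\rho_0$.

Let $(I,J)$ be live, and choose $x\in X$ and $y\in Y$ in these cells. The
pair $(x,y)$ is close, so item 1 of Lemma~\ref{lem:cover} applies to it
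with some index $i$. Then
\[
I\in T(x+C)\subseteq Tx_i+TE_i\subseteq\cell(x_i)+2TE_i .
\]
The integer vector $I-\cell(x_i)$ therefore lies in $S_iB$, and so does
$J-\cell(y_i)$. Thus these candidates cover all live pairs. Their frames
lie in $12dE_i$, so their total weight is at most $(60d\lambda)^Da(P)$.

\medskip\noindent{\bf Finding a light cover. }
For weighted set cover with $m\ge1$ elements, the greedy algorithm finds a
cover whose weight is at most $1+\ln m$ times the minimum~\cite{chvatal}.
Apply it to the live pairs and all the candidates, and output the children
of the chosen candidates. If there are no live pairs, output no children.
Here $m\le(\rho+1)^{2d}$, so the loss is a factor $O(\log\rho)$. This
proves items 1 and 3. Finding the live pairs and filling the children
takes $\rho^{O(1)}$ passes over $X$, $Y$ and $Z$.
\end{proof}

\subsection{Hierarchical Convolution}
Consider a $t$-separated triple of size $(N,W)$. If $D=0$, each set has at
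most one point and we test $x=y+z$ directly. Otherwise put
\[
L=\log(2NW),\qquad\rho=\max\bigl\{\rho_0,\ 2^{\lceil L^{2/3}\rceil}\bigr\},
\]
and call Algorithm~\ref{alg:main} on the root. The output is the set of
marked points.

\begin{algorithm}[ht]
\caption{\textsc{DualTreeConv}$(X,Y,Z,P)$: Marks the points of $X\cap(Y+Z)$.}
\label{alg:main}
\begin{algorithmic}
\IF{$X$, $Y$ or $Z$ is empty}
\STATE{\textbf{return}}
\ENDIF
\STATE{Compute $U$ and $\nu_1,\dots,\nu_D$ by Lemma~\ref{lem:lattice}.}
\IF{$\rho t\up\notin P$}
\STATE{\textsc{FlatBase}$(X,Y,Z,P)$}
\ELSIF{$\nu_i<\rho$ for some $i$}
\STATE{\textsc{NarrowBase}$(X,Y,Z,P,i)$}
\ELSE
\FOR{each child $(X',Y',Z',P')$ given by Lemma~\ref{lem:split}}
\STATE{\textsc{DualTreeConv}$(X',Y',Z',P')$}
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

Both base cases index the points by applying $U$ to their first $D$
coordinates. In these coordinates the shadow of each of $X,Y,Z$ lies in an
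integer box with at most $1+\nu_i$ points along axis $i$.

\medskip\noindent{\bf Flat nodes. }
Fix $x_0\in X$ and $y_0\in Y$. Discard every $z\in Z$ outside
$x_0-y_0+2P$, since it belongs to no solution. Now $x-y-z\in4P$ for all
remaining triples. If $x-y-z=h\up$, then $\rho t\up\notin P$ forces
$|h|<4\rho t$. Therefore $x=y+z$ holds exactly when the shadows agree and
the heights agree modulo $4\rho t$. \textsc{FlatBase} forms the $0/1$
arrays of $Y$ and $Z$ with heights reduced modulo $4\rho t$. It convolves
them exactly by FFT, cyclically in the height, and marks each $x$ whose
entry is nonzero. The arrays have $O(\rho t\prod_i(1+\nu_i))$ entries.

\medskip\noindent{\bf Narrow nodes. }
Coordinate $i$ takes at most $\rho$ values on $X$ and at most $\rho$
values on $Y$. For each pair of values $(\alpha,\beta)$,
\textsc{NarrowBase} takes the slices of $X$, $Y$ and $Z$ at $\alpha$,
$\beta$ and $\alpha-\beta$, and deletes coordinate $i$. The result is a
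triple in dimension $D-1$. It is $t$-separated by the slice of $\Omega$ at
$\alpha-\beta$, and has size $(\prod_{j\ne i}\lceil\nu_j\rceil,W)$. We
solve it with the algorithm for dimension $D-1$, starting from a new root.

\subsection{Basic Properties of the Algorithm}
\begin{lem}
\label{lem:count}
{\bf Shadow volume counts lattice points:} Every node of the recursion
satisfies $\prod_i(1+\nu_i)=O(a(P))$. In particular, $a(P)$ is bounded
below by a positive constant and $|X|+|Y|+|Z|=O(a(P))$.
\end{lem}
\begin{proof}
We claim that $c_D\overline P$ contains a basis of $\Z^D$ at every node.
At the root, $\overline P\supseteq[-1,1]^D$. A node is split only if all
its widths are at least $\rho$. For a child $P'$ of such a node,
Lemmas~\ref{lem:split} and~\ref{lem:lattice} give
\[
c_D\overline{P'}\supseteq(c_D/\rho)\overline P\supseteq U^{-1}[-1,1]^D,
\]
and the last set contains the columns of $U^{-1}$. This proves the claim.

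Now consider any node, with its own $U$ and widths. Each row of $U$ is a
nonzero integer vector, so its inner product with some vector of the basis
has absolute value at least one. Hence $\nu_i\ge1/c_D$ for every $i$, and
$\prod_i(1+\nu_i)\le(1+c_D)^D\prod_i\nu_i=O(a(P))$. Each of $X,Y,Z$ has at
most one point above each point of its shadow.
\end{proof}

\begin{thm}
\label{thm:sumset}
For fixed $D$ and a $t$-separated triple of size $(N,W)$, the algorithm
computes $X\cap(Y+Z)$ in time $tN\cdot2^{O(L^{2/3})}$, where $L=\log(2NW)$.
\end{thm}
\begin{proof}
We use induction on $D$. The case $D=0$ is immediate.

\medskip\noindent{\bf Depth. }
A node that is split has a vertical chord of length at least two. By
Lemmas~\ref{lem:chord} and~\ref{lem:count}, its volume is bounded below by
a positive constant. The root has volume at most $2^dNW$, and each split
divides the volume by at least $\rho^{1/3}$. So the depth is
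$O(1+L/\log\rho)=O(L^{1/3})$.

\medskip\noindent{\bf Correctness. }
By item 1 of Lemma~\ref{lem:split}, every solution reaches some base case.
A base case marks exactly the points $x$ that have a solution in that
node. Marking a point several times does no harm.

\medskip\noindent{\bf Running time. }
By item 3 of Lemma~\ref{lem:split}, the total shadow volume grows by a
factor $2^{O(\sqrt{\log\rho})}=2^{O(L^{1/3})}$ per level. The root has
$a(P)\le2^DN$. Over $O(L^{1/3})$ levels we get
\begin{equation}
\sum_{\text{nodes}}a(P)\le N\cdot2^{O(L^{2/3})}.
\label{eq:total}
\end{equation}
We bound the work at each node with Lemma~\ref{lem:count}. A split takes
$\rho^{O(1)}a(P)$ operations. A flat node takes one FFT of size
$O(\rho t\,a(P))$. A narrow node creates at most $\rho^2$ triples of size
$(O(a(P)),W)$ in dimension $D-1$. By Equation~\eqref{eq:total}, the
logarithm of their size is $O(L)$, so by induction each takes time
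$t\,a(P)\,2^{O(L^{2/3})}$. Arithmetic adds a factor $L^{O(1)}$ (see the
Appendix). Every node thus costs $t\,a(P)\,2^{O(L^{2/3})}$, and
Equation~\eqref{eq:total} completes the proof.
\end{proof}

Theorem~\ref{thm:min} follows from Lemma~\ref{lem:scale} and
Theorem~\ref{thm:sumset}.

\section{Kernel Sums and Other Consequences}
\label{sec:results}
The dimension remains fixed in this section. We first pass to real values.

\begin{cor}
\label{cor:real}
{\bf Distance transforms with any convex cost:} Let
$\phi:\R^D\to\R\cup\{\infty\}$ be convex, and let
$b:\grid\to\R\cup\{\infty\}$ be arbitrary. Suppose their finite values on
$\grid-\grid$ and $\grid$ lie in $[-W,W]$, where $W\ge2$. For
$0<\eta\le1$, all the values $\min_r(\phi(q-r)+b(r))$ can be computed
deterministically with absolute error $\eta$ in time
$N\cdot2^{O(\log^{2/3}(NW/\eta))}$.
\end{cor}
\begin{proof}
Replace each finite value of $2\phi/\eta$ and of $2b/\eta$ by an integer
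within distance one. The first array is $2$-convex, as the function
$2\phi/\eta-1$ shows. Add constants to make both arrays nonnegative, apply
Theorem~\ref{thm:min}, and undo the shift and the scaling. The error is at
most two units of size $\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
We use Cohen's estimator~\cite{cohen}. Draw independent exponential
variables $\zeta_r$ of mean one, for $r\in\grid$, and put
\[
\tau(q)=\min_{r\in\grid}\frac{\zeta_r}{w(r)K(q-r)}.
\]
If $G(q)=0$ then $\tau(q)=\infty$. This is detected exactly, and we output
zero. Otherwise $G(q)\tau(q)$ is exponential with mean one. Moreover,
$\ln\tau$ is the $(\min,+)$ convolution of the convex function $-\ln K$
with $b(r)=\ln\zeta_r-\ln w(r)$. The noise affects only $b$, on which
Corollary~\ref{cor:real} makes no structural assumption.

Perform $m=\lceil64\epsilon^{-2}\ln(16N)\rceil$ independent trials. For
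$v\ge0$ we have $\Pr(|\ln\zeta_r|>v)\le2\exp(-v)$. So, except with
probability $1/8$, all $mN$ variables satisfy
$|\ln\zeta_r|\le\ln(16mN)$. We abandon the run if a computed value exceeds
this bound by more than one. Otherwise Corollary~\ref{cor:real}, with
$\eta=\epsilon/8$, gives values $\widetilde\tau_j(q)$ within a factor
$\exp(\epsilon/8)$ of $\tau_j(q)$ for $j=1,\dots,m$. Output
\[
\widetilde G(q)=m\Big/\sum_{j=1}^m\widetilde\tau_j(q).
\]

By the Chernoff bound, the mean of $m$ independent exponential variables
of mean one differs from one by more than $\alpha\le1$ with probability at
most $2\exp(-m\alpha^2/4)$. Take $\alpha=\epsilon/4$ and a union bound over
$q$. Except with probability another $1/8$, every $q$ with $G(q)>0$ has
\[
1-\frac{3\epsilon}8\le\frac{\exp(-\epsilon/8)}{1+\epsilon/4}
\le\frac{\widetilde G(q)}{G(q)}
\le\frac{\exp(\epsilon/8)}{1-\epsilon/4}\le1+\frac{2\epsilon}3 .
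\]
This leaves room for rounding the output. A run therefore succeeds with
probability at least $3/4$. The entrywise median of $O(\log(2/\delta))$
independent runs succeeds with probability at least $1-\delta$.
\end{proof}

Subtracting a point's own contribution from $\widetilde G(q)$ can destroy
the relative accuracy. Because Theorem~\ref{thm:sum} allows discontinuous
kernels, the subtraction can be avoided.

\begin{cor}
{\bf Leave-one-out sums:} In Theorem~\ref{thm:sum}, let the weights be
integer counts. The sums $G(q)-K(0)$, for all $q$ with $w(q)\ge1$, can be
computed with the same guarantee and time bound. For $\epsilon\le1/2$,
this gives the likelihood cross-validation score of the binned data with
absolute error $2\epsilon$, or detects that it is $-\infty$.
\end{cor}
\begin{proof}
We have $G(q)-K(0)=(w(q)-1)K(0)+\sum_{r\ne q}w(r)K(q-r)$. The $2D$ convex
sets $\{z:z_1=\dots=z_{i-1}=0,\ \pm z_i\ge1\}$ partition the nonzero
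integer vectors. The product of $K$ with the indicator of each set is
log-concave. Apply Theorem~\ref{thm:sum} to these kernels with failure
probability $\delta/(2D)$, and add the nonnegative results. Up to a known
normalizing constant, the score is a weighted average of the natural
logarithms of these sums.
\end{proof}

For a convex window, the dependence on the range of the data disappears.

\begin{cor}
{\bf Sliding minima over a convex window:} Let $H\subseteq\R^D$ be convex
and given by its indicator on $\grid-\grid$. Let $b$ be any array of real
numbers on $\grid$, accessed by comparisons. All the values
$\min\{b(r):q-r\in H\}$ can be found exactly and deterministically in time
$N\cdot2^{O(\log^{2/3}N)}$.
\end{cor}
\begin{proof}
Replace the entries of $b$ by their ranks. Apply Theorem~\ref{thm:min}
with $W=N$ and $\Delta=0$, taking $f=0$ on $H$ and $f=\infty$ elsewhere.
\end{proof}

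\section{Conclusion}
We combined dual-tree recursion with the FFT, using slanted boxes that
adapt to both the kernel and the data. On a grid of any fixed dimension,
this computes the $(\min,+)$ convolution of a convex array with an
arbitrary array in almost linear time, for polynomially bounded integers.
With randomization, it gives the same time bound for log-concave kernel
sums at any fixed relative accuracy, when the logarithms of the nonzero
inputs are polynomially bounded.

These bounds are asymptotic. The search in Lemma~\ref{lem:split} has large
constants, and we make no claim about practical speed. Our guarantee for
sums is also probabilistic and costs a factor $\epsilon^{-2}$. The reason
is that the boxes may overlap, which is harmless for a minimum but would
count some terms of a sum more than once. We leave open whether a
deterministic algorithm can match our dependence on $N$ with
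polylogarithmic dependence on $1/\epsilon$.

\section*{Appendix: Implementing the Arithmetic}
Times refer to a random access machine with words of $O(L)$ bits. Factors
polynomial in $L$ are absorbed by $2^{O(L^{2/3})}$.

\medskip\noindent{\bf Storing the frames. }
A child of the frame $AB$ has the matrix $(6/\rho)AS$, where $S$ is an
integer matrix with entries at most $\rho^2$ in absolute value. At depth
$k$, the matrix has common denominator $\rho^k$ and numerators of
$O(L+k\log\rho)=O(L)$ bits. The weight $a(AB)$ equals $2^D$ times the sum
of the absolute values of the $D\times D$ minors of the first $D$ rows of
$A$. Cells, weights, membership tests and Lemma~\ref{lem:lattice} therefore
need only exact rational arithmetic on numbers of $L^{O(1)}$ bits.

\medskip\noindent{\bf Convolving at the leaves. }
A convolution of two $0/1$ arrays with $m$ entries is packed into one
product of integers of $O(m\log m)$ bits. The Sch\"onhage--Strassen
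algorithm~\cite{ss} computes this product exactly in time
$m\log^{O(1)}m$.

\medskip\noindent{\bf Representing real numbers. }
In Theorem~\ref{thm:sum}, the kernel values, weights and outputs are
represented by their logarithms, with a separate symbol for zero. These
logarithms and the random values $\ln\zeta_r$ are needed only with
absolute error a small constant times $\epsilon$. Hence
$O(\log(NW/\epsilon))$ bits suffice for each.

\end{document}
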